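# A Short Proof of Stability with Respect to Initial Data in Semilinear Parabolic Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Short proofs are given for the theorems of Casas and Tröltzsch on the stability of local solutions of a semilinear parabolic tracking problem in dimension $n\le3$. The hypotheses are theirs: the reference solution satisfies a sufficient second order condition, and the perturbations of the initial datum are bounded in $L^\infty$ and small in $L^2$. With a Tikhonov term, Lipschitz stability of nearby optimal controls follows from one passage to the limit in the optimality system. Without this term, and with finite control bounds, a pointwise inequality leads directly to the cone on which coercivity is assumed. This also raises their Hölder exponent for the states from $1/2$ to $1$. Under their level set condition of order $\lambda\in(0,1]$, the exponent for the controls in $L^1$ rises from $2\lambda/(2+\lambda)$ to $2\lambda/(1+\lambda)$.

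**Keywords** Parabolic optimal control · Perturbed initial data · Second order conditions · Bang-bang controls

**Mathematics Subject Classification** 35K58 · 49K20 · 49K40

## 1 Introduction

This note concerns the problem

$$(P)\quad \min_{u\in\mathcal U_{ad}} J(u):=\frac12\int_Q(y_u-y_Q)^2\,dx\,dt+\frac\gamma2\int_\Omega(y_u(T)-y_\Omega)^2\,dx+\frac\kappa2\int_Qu^2\,dx\,dt$$

with $\gamma,\kappa\ge0$. The state $y_u$ is determined by

$$\begin{cases}\partial_ty-\Delta y+f(x,t,y)=u&\text{in }Q=\Omega\times(0,T),\\ \partial_\nu y=0\ \text{ on }\partial\Omega\times(0,T),\quad y(0)=y_0&\text{in }\Omega,\end{cases}\tag{1.1}$$

and the controls range over

$$\mathcal U_{ad}=\{u\in L^\infty(Q):\alpha\le u\le\beta\text{ a.e.}\},\qquad-\infty\le\alpha<\beta\le\infty.$$

Replacing $y_0$ by $y_0+\phi_\varepsilon$ gives a problem $(P_\varepsilon)$ with objective $J_\varepsilon$. Casas and Tröltzsch [10] estimated the distance between a local minimizer $\bar u$ of (P) that satisfies a second order condition and nearby local minimizers $u_\varepsilon$ of $(P_\varepsilon)$. Their results are the Lipschitz estimate [10, Theorem 3.4] for $\kappa>0$ and the Hölder estimates [10, Theorems 4.4 and 4.6] for $\kappa=0$. We prove all three, as well as the existence of the minimizers $u_\varepsilon$. Only standard facts on the parabolic equations and the formula for $J'$ are taken from the literature.

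Section 3 treats $\kappa>0$. The proof in [10] first invokes a theorem of [8] to convert the second order condition into coercivity on an enlarged cone. It then places $u_\varepsilon-\bar u$ in that cone, transfers the coercivity to nearby controls by the continuity of $J''$, and compares $J'$ with $J'_\varepsilon$ through auxiliary states and adjoint states. These steps are not needed. We subtract the two optimality systems, divide by $\|u_\varepsilon-\bar u\|_{L^2(Q)}$, and take a weak limit.

Section 4 treats $\kappa=0$. Here [10] relies on the quadratic growth theorem of [5] and on a coercivity estimate for *all* admissible controls near $\bar u$. The latter, [10, Lemma 4.3], goes back to [6] and requires three cases and a decomposition of the control. We avoid both results by using the optimality of $u_\varepsilon$ pointwise. The adjoint states converge uniformly even though the states need not, so $u_\varepsilon=\bar u$ wherever the reference adjoint state is not small. It follows that either the desired estimate is trivial or the second order condition applies to $u_\varepsilon-\bar u$ itself.

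The individual devices have precedents. Taking weak limits of normalized differences is a classical argument in perturbation and error analysis; see [2, 7, 8] and [10, Lemma 3.2]. Uniform convergence is used to identify strongly active sets in finite element analysis, for instance in [1]. The level set argument of Theorem 4.2 is the usual one [11, 13].

For $\kappa=0$, Lipschitz stability of the states under other perturbations is known from [3, 9, 14]. The closest work on initial data is [15], which studies the value function at a unique global minimizer for $\kappa=\gamma=0$. We therefore claim no priority for Lipschitz stability of the states as such. The papers [3, 14, 15] assume joint growth of the first and second variations. This is weaker than the cone condition of [10], but deducing it from that condition is the step avoided here.

## 2 Assumptions and Basic Estimates

We write $f(y)$ for $f(x,t,y)$ and use primes for derivatives with respect to $y$. The norm of $L^p(Q)$ or $L^p(\Omega)$ is denoted by $\|\cdot\|_p$. A pair $(r,s)$ is called *regular* if $r,s\ge2$ and $\frac1r+\frac n{2s}<1$. The following hypotheses, those of [10], are in force throughout.

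**(A1)** $\Omega\subset\mathbb R^n$, $1\le n\le3$, is open and bounded with Lipschitz boundary, and $0<T<\infty$. In particular, $(3,3)$ is regular.

**(A2)** $f$ is a Carathéodory function, $C^2$ in $y$, with $f'\ge C_f$ for some $C_f\in\mathbb R$. On bounded sets of $y$, uniformly for a.a. $(x,t)$, the functions $f'$ and $f''$ are bounded and $f''$ is uniformly continuous in $y$.

**(A3)** $y_0,y_\Omega\in L^\infty(\Omega)$. Each of $f(0)$ and $y_Q$ belongs to $L^r(0,T;L^s(\Omega))$ for some regular pair.

**(A4)** If $\kappa=0$, then $\alpha$ and $\beta$ are finite.

**(A5)** $\sup_{\varepsilon>0}\|\phi_\varepsilon\|_\infty<\infty$, and $\|\phi_\varepsilon\|_2\to0$ as $\varepsilon\to0$.

All parabolic equations below carry the homogeneous Neumann condition. The space $W=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$ embeds compactly into $L^2(Q)$ and continuously into $C([0,T];L^2(\Omega))$. In particular, $\|\zeta(t)\|_\infty\le\|\zeta\|_\infty$ for all $\zeta\in W$ and $t\in[0,T]$. The next two theorems are standard.

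**Theorem 2.1** *Let $a\in L^\infty(Q)$ with $a\ge C_f$, $g\in L^2(Q)$, and $\zeta_0\in L^2(\Omega)$. The problem*

$$\partial_t\zeta-\Delta\zeta+a\zeta=g,\qquad\zeta(0)=\zeta_0\tag{2.1}$$

*has exactly one solution in $W$. For every regular pair $(r,s)$,*

$$\|\zeta\|_W\le C\big(\|g\|_2+\|\zeta_0\|_2\big),\tag{2.2}$$

$$\|\zeta\|_\infty\le C\big(\|g\|_{L^r(0,T;L^s(\Omega))}+\|\zeta_0\|_\infty\big).\tag{2.3}$$

*The first constant depends on $a$ only through a bound for $\|a\|_\infty$, and the second only through $C_f$. The same holds for the backward equation.*

For (2.2), see [16, Chap. 3]. The comparison principle reduces (2.3) to $a\equiv C_f$. There it follows from Duhamel's formula and the bound $\|e^{t\Delta}\|_{L^s\to L^\infty}\le Ct^{-n/(2s)}$, $0<t\le T$, for the Neumann heat semigroup [12, Sect. 2.4].

**Theorem 2.2** *For $u\in L^\infty(Q)$, problem (1.1) has exactly one solution $y_u\in W\cap L^\infty(Q)$. If $u_k\overset{*}{\rightharpoonup}u$ in $L^\infty(Q)$, then $y_{u_k}\rightharpoonup y_u$ in $W$. The functional $J$ is differentiable on $L^\infty(Q)$ with $J'(u)v=\int_Q(\varphi_u+\kappa u)v$, where $\varphi_u\in W\cap L^\infty(Q)$ solves*

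$$-\partial_t\varphi-\Delta\varphi+f'(y_u)\varphi=y_u-y_Q,\qquad\varphi(T)=\gamma(y_u(T)-y_\Omega).\tag{2.4}$$

See [16, Chap. 5] and [4, 5]. The theorem applies equally to $(P_\varepsilon)$.

A *local minimizer* is a minimizer over the admissible controls in some ball around it of $L^r(0,T;L^s(\Omega))$, where $1\le r,s\le\infty$. A *strong local minimizer* is a minimizer over the admissible controls whose states lie in some $L^\infty(Q)$-ball around its own state.

Let $\bar y,\bar\varphi$ be the state and adjoint state of $\bar u\in\mathcal U_{ad}$ in (P), and put $\bar d=\bar\varphi+\kappa\bar u$. For $u\in\mathcal U_{ad}$ and measurable $E\subset Q$, the controls $\bar u+\theta\chi_E(u-\bar u)$, $0\le\theta\le1$, are admissible. As $\theta\to0$, they and their states converge uniformly to $\bar u$ and $\bar y$. Hence a local minimizer of either kind satisfies $\int_E\bar d\,(u-\bar u)\ge0$ for every $E$, that is,

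$$\bar d\,(u-\bar u)\ge0\quad\text{a.e. in }Q,\qquad\forall u\in\mathcal U_{ad}.\tag{2.5}$$

From now on, $\bar u$ is a fixed admissible control satisfying (2.5). Let $y^\varepsilon,\varphi^\varepsilon$ be the state and adjoint state of $u_\varepsilon\in\mathcal U_{ad}$ in $(P_\varepsilon)$. If $u_\varepsilon$ is a local minimizer of either kind, the variations $u_\varepsilon+\theta\chi_E(\bar u-u_\varepsilon)$ likewise give

$$(\varphi^\varepsilon+\kappa u_\varepsilon)(u_\varepsilon-\bar u)\le0\quad\text{a.e. in }Q.\tag{2.6}$$

Our estimates use the optimality of $u_\varepsilon$ only through (2.6).

For $v\in L^2(Q)$, let $z_v$ solve (2.1) with $a=f'(\bar y)$, $g=v$, and $\zeta_0=0$. The second order conditions involve the quadratic form

$$J''(\bar u)v^2=\int_Q\bar b\,z_v^2+\gamma\|z_v(T)\|_2^2+\kappa\|v\|_2^2,\qquad\bar b=1-\bar\varphi f''(\bar y).$$

For our purposes this formula may be read as a definition. If $p\in W$ and $-\partial_tp-\Delta p+f'(\bar y)p=g\in L^2(Q)$, integration by parts yields

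$$\int_Qpv=\int_Qgz_v+\int_\Omega p(T)z_v(T).\tag{2.7}$$

We say that $v$ satisfies the *sign conditions* if $v\ge0$ a.e. on $\{\bar u=\alpha\}$ and $v\le0$ a.e. on $\{\bar u=\beta\}$.

Now set

$$v_\varepsilon=u_\varepsilon-\bar u,\qquad w_\varepsilon=y^\varepsilon-\bar y,\qquad\psi_\varepsilon=\varphi^\varepsilon-\bar\varphi.$$

Then $v_\varepsilon$ satisfies the sign conditions. Subtracting the state equations and the adjoint equations gives

$$\partial_tw_\varepsilon-\Delta w_\varepsilon+a_\varepsilon w_\varepsilon=v_\varepsilon,\qquad w_\varepsilon(0)=\phi_\varepsilon,\tag{2.8}$$

$$-\partial_t\psi_\varepsilon-\Delta\psi_\varepsilon+f'(\bar y)\psi_\varepsilon=b_\varepsilon w_\varepsilon,\qquad\psi_\varepsilon(T)=\gamma w_\varepsilon(T),\tag{2.9}$$

where

$$a_\varepsilon=\int_0^1f'(\bar y+\theta w_\varepsilon)\,d\theta\ge C_f,\qquad b_\varepsilon=1-\varphi^\varepsilon\int_0^1f''(\bar y+\theta w_\varepsilon)\,d\theta.$$

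Since $\varphi^\varepsilon+\kappa u_\varepsilon=\bar d+\psi_\varepsilon+\kappa v_\varepsilon$ and $\bar dv_\varepsilon\ge0$, inequality (2.6) reads

$$|\bar d\,v_\varepsilon|+\kappa v_\varepsilon^2\le-\psi_\varepsilon v_\varepsilon\quad\text{a.e. in }Q.\tag{2.10}$$

All the stability estimates will be drawn from (2.8)–(2.10). Below, $C$ denotes constants independent of $\varepsilon$.

**Lemma 2.1** *For each $R>0$ there is $M_R$, independent of $\varepsilon$, such that (2.6) and $\|v_\varepsilon\|_2\le R$ imply that $v_\varepsilon,w_\varepsilon,\psi_\varepsilon,a_\varepsilon,b_\varepsilon$ are bounded by $M_R$ in $L^\infty(Q)$.*

**Proof** Apply (2.3) to (2.8) and then to the equation of $\varphi^\varepsilon$. This gives

$$\|w_\varepsilon\|_\infty+\|\psi_\varepsilon\|_\infty\le C(1+\|v_\varepsilon\|_3).$$

In view of (A2), it remains to bound $v_\varepsilon$. If $\kappa=0$, then $|v_\varepsilon|\le\beta-\alpha$. If $\kappa>0$, then $\kappa|v_\varepsilon|\le|\psi_\varepsilon|$ by (2.10), and so

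$$\|v_\varepsilon\|_\infty\le C(1+\|v_\varepsilon\|_3)\le C\big(1+R^{2/3}\|v_\varepsilon\|_\infty^{1/3}\big).$$

As $\|v_\varepsilon\|_\infty$ is finite, the bound follows. $\square$

## 3 Lipschitz Stability of the Controls. Case $\kappa>0$

Let $C_{\bar u}$ be the cone of all $v\in L^2(Q)$ that satisfy the sign conditions and $\bar dv=0$ a.e. The second order condition of [10] for this case is

$$J''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}.\tag{3.1}$$

The next theorem contains [10, Theorem 3.4]. The bounds $\alpha$ and $\beta$ may be infinite.

**Theorem 3.1** *Let $\kappa>0$, and let $\bar u$ satisfy (2.5) and (3.1). There are $\rho>0$ and $L$, independent of $\varepsilon$, such that every $u_\varepsilon\in\mathcal U_{ad}$ with (2.6) and $\|u_\varepsilon-\bar u\|_2\le\rho$ satisfies*

$$\|u_\varepsilon-\bar u\|_{L^2(Q)}\le L\|\phi_\varepsilon\|_{L^2(\Omega)}.\tag{3.2}$$

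*In particular, if local minimizers $u_\varepsilon$ of $(P_\varepsilon)$ converge to $\bar u$ in $L^2(Q)$, then (3.2) holds for all small $\varepsilon$.*

**Proof** Otherwise, for each $k$ there are $\varepsilon_k$ and an admissible $u_{\varepsilon_k}$ with (2.6) such that, writing the index $k$ for $\varepsilon_k$,

$$k\|\phi_k\|_2<\rho_k:=\|v_k\|_2\le1/k.$$

Put $(\hat v_k,\hat w_k,\hat\psi_k)=(v_k,w_k,\psi_k)/\rho_k$. By Lemma 2.1 and (2.2), applied to (2.8) and (2.9), $\hat w_k$ and $\hat\psi_k$ are bounded in $W$. Along a subsequence, $\hat v_k\rightharpoonup v$ in $L^2(Q)$, while $\hat w_k\to z$ and $\hat\psi_k\to p$ weakly in $W$, strongly in $L^2(Q)$, and a.e. Thus $w_k,\psi_k\to0$ a.e., and hence $a_k\to f'(\bar y)$ and $b_k\to\bar b$ boundedly and a.e.

Divide (2.8) and (2.9) by $\rho_k$ and pass to the limit. Since $\phi_k/\rho_k\to0$ in $L^2(\Omega)$, we find $z=z_v$ and

$$-\partial_tp-\Delta p+f'(\bar y)p=\bar bz_v,\qquad p(T)=\gamma z_v(T).$$

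By (2.7), this means that $J''(\bar u)v^2=\int_Qpv+\kappa\|v\|_2^2$. Next, integrate (2.10) and divide by $\rho_k^2$:

$$\frac1{\rho_k}\|\bar d\,\hat v_k\|_1+\kappa\le-\int_Q\hat\psi_k\hat v_k\longrightarrow-\int_Qpv.$$

It follows that $\|\bar d\hat v_k\|_1\to0$, so $\bar dv=0$. The sign conditions survive weak limits, and therefore $v\in C_{\bar u}$. It also follows that $\int_Qpv\le-\kappa$. Hence $v\ne0$ and

$$J''(\bar u)v^2\le\kappa\big(\|v\|_2^2-1\big)\le0,$$

contrary to (3.1). $\square$

The estimate also yields the existence of the minimizers to which it applies.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, for all small $\varepsilon$ problem $(P_\varepsilon)$ has an $L^2(Q)$-local minimizer satisfying (3.2).*

**Proof** Let $K=\{u\in\mathcal U_{ad}:\|u-\bar u\|_2\le\rho\}$. By Theorem 2.2, $J_\varepsilon$ has a minimizer $u^m$ on each of the weakly* compact sets $K_m=\{u\in K:\|u-\bar u\|_\infty\le m\}$, $m>0$. The variations $u^m+\theta\chi_E(\bar u-u^m)$ stay in $K_m$, so $u^m$ satisfies (2.6). Lemma 2.1 then gives $u^m\in K_M$ for all $m$, with $M=M_\rho$.

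Consequently, $u^M$ minimizes $J_\varepsilon$ on $\bigcup_mK_m=K$. It satisfies (3.2) by Theorem 3.1, and it is a local minimizer of $(P_\varepsilon)$ as soon as $L\|\phi_\varepsilon\|_2<\rho$. $\square$

## 4 Stability of States and Controls. Case $\kappa=0$

Throughout this section $\kappa=0$. Thus $\bar d=\bar\varphi$, and $\mathcal U_{ad}$ is bounded, so Lemma 2.1 applies with a fixed $R$. For $\tau>0$, the cone $C^\tau_{\bar u}$ of [5] consists of all $v\in L^2(Q)$ that satisfy the sign conditions and

$$v=0\ \text{ a.e. on }\{|\bar\varphi|>\tau\},\qquad\int_Q\bar\varphi v\le\tau\big(\|z_v\|_1+\gamma\|z_v(T)\|_1\big).$$

The second order condition of [10] now requires that, for some $\mu,\tau>0$,

$$J''(\bar u)v^2\ge\mu\big(\|z_v\|_2^2+\gamma\|z_v(T)\|_2^2\big)\qquad\forall v\in C_{\bar u}^\tau.\tag{4.1}$$

**Theorem 4.1** *Let $\kappa=0$, and let $\bar u$ satisfy (2.5) and (4.1). Suppose that the controls $u_\varepsilon\in\mathcal U_{ad}$ satisfy (2.6), as local and strong local minimizers of $(P_\varepsilon)$ do, and that $u_\varepsilon\overset*\rightharpoonup\bar u$ in $L^\infty(Q)$. Then there is $L$ such that, for all small $\varepsilon$,*

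$$\|y^\varepsilon-\bar y\|_{L^2(Q)}+\gamma\|y^\varepsilon(T)-\bar y(T)\|_{L^2(\Omega)}\le L\|\phi_\varepsilon\|_{L^2(\Omega)},\tag{4.2}$$

$$\|\bar\varphi\,(u_\varepsilon-\bar u)\|_{L^1(Q)}\le L\|\phi_\varepsilon\|^2_{L^2(\Omega)}.\tag{4.3}$$

Two lemmas on uniform convergence precede the proof. The first is a familiar form of parabolic smoothing.

**Lemma 4.1** *Let $\zeta_\varepsilon$ solve equations of the form (2.1) with coefficients $\ge C_f$ and sources $g_\varepsilon$. Assume that $\zeta_\varepsilon$ and $g_\varepsilon$ are bounded in $L^\infty(Q)$ and that $\|\zeta_\varepsilon\|_2\to0$. Then $\|\zeta_\varepsilon(T)\|_\infty\to0$. If $\zeta_\varepsilon(0)=0$, then also $\|\zeta_\varepsilon\|_\infty\to0$.*

**Proof** Take $t_0=T$, or any $t_0\in[0,T]$ if $\zeta_\varepsilon(0)=0$. For $0<\delta<T$, put $\eta(t)=(1-|t-t_0|/\delta)^+$. Then $\eta\zeta_\varepsilon$ solves (2.1) with source $\eta g_\varepsilon+\eta'\zeta_\varepsilon$ and initial value zero. By (2.3) with $r=s=3$,

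$$\|\zeta_\varepsilon(t_0)\|_\infty\le C\big(\delta^{1/3}+\delta^{-1}\|\zeta_\varepsilon\|_3\big),$$

where $C$ is independent of $t_0$ and $\delta$. Since $\|\zeta_\varepsilon\|_3\to0$, it suffices to let $\varepsilon\to0$ and then $\delta\to0$. $\square$

Until the end of the proof of Theorem 4.2, we drop the index from $v_\varepsilon,w_\varepsilon,\psi_\varepsilon,b_\varepsilon,\phi_\varepsilon$ and put $z=z_v$ and $e=w-z$. The symbol $o(1)$ stands for numbers that tend to zero with $\varepsilon$.

**Lemma 4.2** *In the setting of Theorem 4.1, $\|z\|_\infty\to0$, $\|\psi\|_\infty\to0$, and*

$$\|e\|_W\le C\|\phi\|_2+o(1)\|z\|_2.\tag{4.4}$$

**Proof** As $v\overset*\rightharpoonup0$, the function $z$ is bounded in $L^\infty(Q)$ and tends to zero weakly in $W$, hence strongly in $L^2(Q)$. Lemma 4.1 gives $\|z\|_\infty\to0$. Next, $e(0)=\phi$ and

$$\partial_te-\Delta e+\big[f(\bar y+w)-f(\bar y+z)\big]=-\big[f(\bar y+z)-f(\bar y)-f'(\bar y)z\big].$$

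The first bracket equals $ae$ with $C_f\le a\le C$, and the second is bounded in modulus by $Cz^2$. Thus (2.2) gives (4.4).

In particular, $w=z+e\to0$ in $L^2(Q)$. Since $w$ is bounded, $\|w\|_3\to0$, and Lemma 4.1 gives $\|w(T)\|_\infty\to0$. Applying (2.3) to (2.9), we conclude that $\|\psi\|_\infty\to0$. $\square$

**Proof of Theorem 4.1** Let $N=(\|z\|_2^2+\gamma\|z(T)\|_2^2)^{1/2}$. From $bw=w-\varphi^\varepsilon[f'(\bar y+w)-f'(\bar y)]$ we obtain

$$\begin{aligned}bw-\bar bz={}&e-\varphi^\varepsilon\big[f'(\bar y+w)-f'(\bar y+z)\big]\\&-\varphi^\varepsilon\big[f'(\bar y+z)-f'(\bar y)-f''(\bar y)z\big]-\psi f''(\bar y)z.\end{aligned}$$

Hence $|bw-\bar bz|\le C|e|+o(1)|z|$ by (A2) and Lemma 4.2. On the other hand, (2.7) and (2.9) give

$$\int_Q\psi v=J''(\bar u)v^2+\int_Q(bw-\bar bz)z+\gamma\int_\Omega e(T)z(T).$$

Integrating (2.10) and using (4.4), we arrive at

$$\|\bar\varphi v\|_1+J''(\bar u)v^2\le C\|\phi\|_2N+o(1)N^2.\tag{4.5}$$

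As $|J''(\bar u)v^2|\le CN^2$, this implies, for small $\varepsilon$,

$$\|\bar\varphi v\|_1\le C\big(N^2+\|\phi\|_2^2\big).\tag{4.6}$$

We claim that $N\le C\|\phi\|_2$ for small $\varepsilon$. Only those $\varepsilon$ with $N>\|\phi\|_2$ need attention. For them, (4.6) yields

$$\int_Q\bar\varphi v\le CN^2\le C\|z\|_\infty\big(\|z\|_1+\gamma\|z(T)\|_1\big).$$

Moreover, (2.10) shows that $v=0$ a.e. on $\{|\bar\varphi|>\|\psi\|_\infty\}$. Both $\|z\|_\infty$ and $\|\psi\|_\infty$ tend to zero, so $v\in C^\tau_{\bar u}$ once $\varepsilon$ is small. Now (4.1) and (4.5) give

$$\mu N^2\le C\|\phi\|_2N+o(1)N^2,$$

which proves the claim. Estimate (4.2) follows from $w=z+e$ and (4.4), and (4.3) follows from (4.6). $\square$

For the controls, we add the level set condition of [10]: there are $\lambda\in(0,1]$ and $C_\lambda>0$ such that

$$\big|\{(x,t)\in Q:|\bar\varphi(x,t)|\le\delta\}\big|\le C_\lambda\delta^\lambda\qquad\forall\delta>0.\tag{4.7}$$

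**Theorem 4.2** *Under the hypotheses of Theorem 4.1 and (4.7), there is $L_\lambda$ such that, for all small $\varepsilon$,*

$$\|u_\varepsilon-\bar u\|_{L^1(Q)}\le L_\lambda\|\phi_\varepsilon\|_{L^2(\Omega)}^{2\lambda/(1+\lambda)}.\tag{4.8}$$

**Proof** Split $Q$ into $\{|\bar\varphi|\le\delta\}$ and its complement. By (4.7) and (4.3),

$$\|v\|_1\le(\beta-\alpha)C_\lambda\delta^\lambda+L\delta^{-1}\|\phi\|_2^2.$$

Choose $\delta=\|\phi\|_2^{2/(1+\lambda)}$, or let $\delta\to0$ if $\phi=0$. $\square$

As in Sect. 3, the existence of the perturbed minimizers requires no growth theorem.

**Corollary 4.1** *Let $\kappa=0$, and let $\bar u$ be a strong local minimizer of (P) satisfying (4.1). For small $\varepsilon$ there are strong local minimizers $u_\varepsilon$ of $(P_\varepsilon)$ with $u_\varepsilon\overset*\rightharpoonup\bar u$ in $L^\infty(Q)$.*

**Proof** With the weak* topology, $\mathcal U_{ad}$ is a compact metrizable space. For each initial datum, the control-to-state map is injective, and it is continuous into $L^\infty(Q)$ by Theorem 2.2 and Lemma 4.1. It is therefore a homeomorphism onto its image. Thus $J$ and $J_\varepsilon$ are continuous on this space, and their local minimizers in it are exactly the strong local minimizers.

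Take a closed neighborhood $B$ of $\bar u$ on which $\bar u$ minimizes $J$. By Theorem 4.1 with $\phi_\varepsilon\equiv0$, other strong local minimizers of (P) cannot accumulate at $\bar u$. After shrinking $B$, we may therefore assume that $\bar u$ is the only minimizer of $J$ on $B$.

Let $u_\varepsilon$ minimize $J_\varepsilon$ on $B$. All states are uniformly bounded by (2.3), so (2.2) gives $|J_\varepsilon-J|\le C\|\phi_\varepsilon\|_2$ on $\mathcal U_{ad}$. Every accumulation point of $u_\varepsilon$ as $\varepsilon\to0$ then minimizes $J$ on $B$. Hence $u_\varepsilon\overset*\rightharpoonup\bar u$, and $u_\varepsilon$ is interior to $B$ for small $\varepsilon$. $\square$

**Remark 4.1** Estimates (4.2) and (4.8) imply all five estimates of [10, Theorems 4.4 and 4.6]. Indeed, $\|\phi_\varepsilon\|_2\le|\Omega|^{1/2}\|\phi_\varepsilon\|_\infty\le C$, and our exponents are at least as large as those obtained there:

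$$1\ge\max\Big\{\frac12,\ \frac{1+\lambda}{2+\lambda},\ \frac{1+\lambda}2\Big\},\qquad\frac{2\lambda}{1+\lambda}\ge\max\Big\{\frac{2\lambda}{2+\lambda},\ \lambda\Big\}.$$

Theorem 4.4 of [10] is stated without a smallness condition on $\varepsilon$. It concerns strong local minimizers that minimize $J_\varepsilon$ on a fixed weakly* compact set on which $\bar u$ is the only minimizer of $J$. For such a family, (4.2) needs no smallness condition either. Its left-hand side is bounded, so a sequence $\varepsilon_k$ violating (4.2) with $L=k$ would have $\|\phi_{\varepsilon_k}\|_2\to0$. The last paragraph of the preceding proof would give $u_{\varepsilon_k}\overset*\rightharpoonup\bar u$, contradicting Theorem 4.1 applied to this sequence.
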